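# Cone conditions are generically necessary for Landweber regularization with arbitrary convex penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of Landweber and inexact Newton regularizations with uniformly convex penalties rests on the tangential cone condition. We prove a converse. Let the forward operator map an open subset of a reflexive Banach space into a separable Hilbert space, with a locally Lipschitz derivative of infinite rank, and let the solution lie outside a certain meagre set. Suppose that, for one $\tau>1$ and every strongly convex penalty, the Landweber iteration with bounded steps meets the discrepancy principle with parameter $\tau$ whenever it starts close enough to the solution and the noise is small enough. Neither threshold has to be uniform in the penalty. Then the tangential cone inequality holds near the solution with every constant above an explicit number $\eta_\tau$. This number is less than one for $\tau\le1.03$ and has the optimal order $\sqrt{\tau-1}$ as $\tau\to1$. For every $\tau$, a relaxed cone condition with constant less than one holds after a finite-rank change of the inner product of the data space. That condition is in turn sufficient for a general class of inexact Newton schemes, so we obtain necessary and sufficient conditions.

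*Key words and phrases.* Nonlinear ill-posed problems; tangential cone condition; Landweber iteration; inexact Newton regularization; discrepancy principle.

## 1. Introduction

Consider a nonlinear ill-posed equation
$$F(x)=y,\qquad F\colon U\subseteq X\longrightarrow Y, \tag{1}$$
with a solution $x^\dagger$ that is to be recovered from data $y^\delta$ with $\|y^\delta-y\|\le\delta$.

Since the work of Hanke, Neubauer and Scherzer [7], iterative methods for (1) have mostly been analyzed under the *tangential cone condition* (TCC)
$$\|F(x)-F(z)-F'(z)(x-z)\|\le\eta\,\|F(x)-F(z)\| \tag{2}$$
for all $x,z$ near $x^\dagger$, with $\eta<1$. Inexact Newton regularizations go back to Hanke [6] and Rieder [15], and Lechleiter and Rieder [13] gave a common treatment of their inner iterations under (2). Non-smooth convex penalties were included in [9, 10]. Margotti, Pauleti and Rieder [14] then showed that (2) yields the regularization property for a whole family of schemes and for every uniformly convex penalty.

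Condition (2) is the restrictive hypothesis of this theory, and it is hard to verify; see [12] for impedance tomography. It is therefore natural to ask whether it belongs to the problem or only to the proofs. Several substitutes are known. Weaker conditions give convergence results for gradient descent in Hilbert spaces, with exact data or a priori stopping [11, 16]. Hölder stability can be used instead [4, 8], and $F'$ may be replaced by other linear operators [3]. All of these are sufficient conditions. We know of no published result that derives a cone condition from the regularization property.

**Main contributions.** We derive cone conditions from the behavior of the simplest scheme covered by [14], the Landweber iteration with the discrepancy principle. We assume that $Y$ is a separable Hilbert space, that $F'$ is locally Lipschitz and of infinite rank, and that the step lengths are bounded. For all $x^\dagger$ outside a meagre set we prove the following.

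1. If the iteration with parameter $\tau$ is a local regularization method for every strongly convex penalty, then (2) holds near $x^\dagger$ for every $\eta>\eta_\tau$, with $\eta_\tau$ given in (17) below (Theorem 5.4).
2. It is a local regularization method for every penalty and every $\tau>1$, with suitable step sizes, if and only if (2) holds locally with every $\eta>0$ (Theorem 6.3).
3. Up to a finite-rank change of the inner product of $Y$, some $\tau$ works for all penalties if and only if (2) holds with $\eta<1$ and with $F'$ replaced by $\theta F'$ for some $\theta\in(0,1]$. In that case all inexact Newton schemes of Section 3 regularize for suitable parameters (Theorem 6.3).

These statements concern the class of all penalties, which may take the value $+\infty$. They do not exclude convergence without a cone condition for one particular penalty or for another stopping rule.

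It is easy to make the iteration stall by confining it to a half-line and starting at a stationary point. But then the penalty, the start and the solution all change with the noise level, and nothing follows about the limit $\delta\to0$. We keep all three fixed. Our penalty contains infinitely many switches on separated scales. With exact data the iteration passes all of them and converges. Suitable noise on the $l$-th scale throws the $l$-th switch and sends the iteration to a place that it never leaves.

The separation of scales is a gliding hump argument, and the exceptional set arises as in Fort's theorem on semicontinuous maps [5]. The waiting times produced by polyhedral penalties are familiar from inverse scale space methods [2]. Penalties designed to steer a mirror descent iteration appear, for a different purpose, in [1].

Sections 2 and 3 fix the notation and the methods. Section 4 constructs the penalty, and Section 5 deduces the cone conditions. Section 6 proves sufficiency and the characterization. Section 7 gives two examples which show how far the results can be improved.

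## 2. Penalties and Bregman distances

Let $X$ be a real reflexive Banach space. As in [14], a *penalty* is a proper, lower semicontinuous, uniformly convex functional $f\colon X\to(-\infty,\infty]$ with unbounded domain. Its modulus of convexity $\varphi$ is increasing and vanishes only at zero. We call $f$ *strongly convex* if $\varphi(t)\ge\beta t^2$ for some $\beta>0$.

We use the following facts, see [14, Secs. 2 and 3] and [17, Sec. 3.5]. The conjugate $f^*$ is finite and continuously differentiable. For $\xi\in X^*$, the point $x=\nabla f^*(\xi)$ is the unique minimizer of $f-\langle\xi,\cdot\rangle$, and $\xi\in\partial f(x)$. The Bregman distance is
$$\Delta(z,x)=f(z)-f(x)-\langle\xi,z-x\rangle=f(z)+f^*(\xi)-\langle\xi,z\rangle,$$
where the subgradient $\xi$ will always be clear from the context. Put $\varphi^\#(t)=\sup_{s\ge0}(st-\varphi(s))$. The function $\varphi^\#(t)/t$ is continuous and non-decreasing, and it tends to zero as $t\to0$. For $x_i=\nabla f^*(\xi_i)$ and $z\in\operatorname{Dom}f$,
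$$\varphi(\|z-x_1\|)\le\Delta(z,x_1),\qquad \Delta(x_1,x_2)\le\varphi^\#(\|\xi_1-\xi_2\|), \tag{3}$$
$$\Delta(z,x_2)-\Delta(z,x_1)=\Delta(x_1,x_2)+\langle\xi_2-\xi_1,x_1-z\rangle. \tag{4}$$

## 3. The iterations and the cone conditions

The following assumption is in force throughout.

**Assumption 1.** The set $U\subseteq X$ is open, $Y$ is a real separable Hilbert space, and $F$ is Fréchet differentiable on $U$ with locally Lipschitz derivative. The range of $F'(x)$ is infinite-dimensional for every $x\in U$.

We fix $x^\dagger\in U$, put $y=F(x^\dagger)$, and consider penalties with $f(x^\dagger)<\infty$. A *start* is a pair $(x_0,\xi_0)$ with $x_0=\nabla f^*(\xi_0)$.

The inexact Newton method `REGINN` of [14] proceeds as follows. Given $(x_n,\xi_n)$, put $A_n=F'(x_n)$ and $b_n=y^\delta-F(x_n)$. Beginning with $\xi_{n,0}=\xi_n$, compute
$$\xi_{n,k+1}=\xi_{n,k}+A_n^*w_{n,k},\qquad x_{n,k}=\nabla f^*(\xi_{n,k}),\qquad b_{n,k}=b_n-A_n(x_{n,k}-x_n),$$
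where $w_{n,k}\in Y$ is supplied by the inner method. The inner iteration stops at the first $k=k_n\ge1$ with $\|b_{n,k}\|<\mu_n\|b_n\|$ or $k=k_{\max,n}$. Here $0<\mu_{\min}\le\mu_n<1$ and $k_{\max,n}\in\mathbb N\cup\{\infty\}$. Its last iterate is $(x_{n+1},\xi_{n+1})$. The outer iteration stops at the first index $n=n_\delta$ with
$$\|F(x_n)-y^\delta\|\le\tau\delta. \tag{5}$$

The next assumption is needed only for sufficiency.

**Assumption 2.** There are $c_0\in(0,1)$ and a non-decreasing function $\ell\colon(0,\infty)\to(0,\infty)$ such that the following holds while the outer iterates stay in a fixed neighborhood of $x^\dagger$.

(B.1) For $k<k_n$ and $z\in\operatorname{Dom}f$,
$$\Delta(z,x_{n,k+1})-\Delta(z,x_{n,k})\le\|w_{n,k}\|\big(\|b_n-A_n(z-x_n)\|-c_0\|b_{n,k}\|\big).$$

(B.2) For $k<k_n$ we have $\|w_{n,k}\|\ge\ell(\|b_{n,k}\|)$.

(B.3) For a fixed start, noise levels $\delta_j\to0$ and fixed $n$, those iterates $\xi_n^{\delta_j}$ which are defined form a relatively compact set.

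Conditions (B.1) and (B.2) correspond to Assumptions 2–4 of [14] with $c_1=0$ and an arbitrary comparison point $z$. The computations in [14, Secs. 5.1 and 5.2] give them in this form for gradient and iterated-Tikhonov steps. Condition (B.3) takes the place of the stability assumption made there.

One gradient step per outer iteration gives the *Landweber iteration*
$$\xi_{n+1}=\xi_n+\lambda_nF'(x_n)^*b_n,\qquad x_{n+1}=\nabla f^*(\xi_{n+1}),\qquad 0<\lambda_n\|b_n\|\le1. \tag{6}$$
Any bounded sequence of positive step sizes satisfies the last condition once the residuals are small.

For every penalty and every $c_0\in(0,1)$, the step sizes can be chosen so that Assumption 2 holds. Indeed, let $\|F'\|\le M$ near $x^\dagger$, and let $\ell(t)$ be the largest $s\in(0,\min\{t,1\}]$ with $\varphi^\#(Ms)/s\le(1-c_0)t$. Take
$$\lambda_n=\ell(\|b_n\|)/\|b_n\|. \tag{7}$$
Then (B.2) is clear, and (B.3) follows by induction from $\lambda_n\le1$. By (3) and (4),
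$$\Delta(z,x_{n+1})-\Delta(z,x_n)\le\lambda_n\big((1-c_0)\|b_n\|^2-\langle b_n,A_n(z-x_n)\rangle\big), \tag{8}$$
which implies (B.1). The tolerances play no role here, so $\mu_{\min}$ may be taken arbitrarily close to one.

**Definition 3.1.** A scheme with a given penalty is a *local regularization method* at $x^\dagger$ if the following holds for every start with $\Delta(x^\dagger,x_0)$ sufficiently small. The scheme terminates for all sufficiently small $\delta>0$ and all data $y^\delta$. Moreover, whenever $\delta_j\to0$, the final iterates have a subsequence converging in norm to a solution of (1).

**Definition 3.2.** A penalty is *$\tau$-obstructing* at $x^\dagger$ if there are starts $(x_0^k,\xi_0^k)$ and data $y^l$, $k,l\in\mathbb N$, with
$$\Delta(x^\dagger,x_0^k)\to0,\qquad 0<\delta_l:=\|y^l-y\|\to0,$$
such that, for all $l\ge k$, no iteration (6) from the $k$-th start with data $y^l$ ever satisfies (5) with $\delta=\delta_l$.

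With an obstructing penalty, no choice of step sizes turns (6) into a local regularization method.

Besides (2) we use the *relaxed cone condition*: there are $\theta\in(0,1]$ and $\eta\in[0,1)$ such that
$$\|F(x)-F(z)-\theta F'(z)(x-z)\|\le\eta\,\|F(x)-F(z)\| \tag{9}$$
for all $x,z$ near $x^\dagger$. A *reweighting* of $Y$ is an equivalent inner product that differs from the given one by a bilinear form of finite rank. After a reweighting, all norms, adjoints and noise levels refer to the new inner product.

## 4. Construction of an obstructing penalty

Write $A=F'(x^\dagger)$. A *chord sequence* consists of points $p_k\to x^\dagger$, vectors $h_k\to0$ and positive numbers $m_k\to0$ such that the curves
$$\gamma_k(t)=m_k^{-1}F'(p_k+th_k)h_k,\qquad 0\le t\le1,$$
are uniformly bounded. We put
$$a_k=\gamma_k(0),\qquad u_k=\gamma_k(1),\qquad d_k=\int_0^1\gamma_k(t)\,dt=\frac{F(p_k+h_k)-F(p_k)}{m_k}.$$
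The sequence is *anchored* if $p_k=x^\dagger$ for all $k$.

**Definition 4.1.** An anchored chord sequence with $\|\gamma_k(t)\|\le1$ is a *$\tau$-trap sequence* if there are $c\in(0,1)$, a unit vector $e\in\mathcal R(A)$ and vectors $r_k\in Y$ with $\|r_k\|\le1$ such that, for all $k$,

(T.1) $\|r_k\|\ge\tau\|r_k-d_k\|+c$;

(T.2) $\langle r_k,u_k\rangle\le-c$;

(T.3) $\langle r_k,e\rangle\ge c$, $\ \langle a_k,e\rangle\ge c$, and $\langle r_k,a_j\rangle\ge c$ for all $j<k$;

(T.4) $\big\langle r_k-d_k,\ u_k-\langle u_k,e\rangle e\big\rangle\le-c$.

The vector $m_kr_k$ will be the noisy residual at $x^\dagger+h_k$. By (T.1) it is too large for (5). Conditions (T.2) and (T.3) will keep the iteration at this point, and (T.4) lets the noise lead it there.

**Theorem 4.2.** *If there is a $\tau$-trap sequence at $x^\dagger$, then there is a strongly convex $\tau$-obstructing penalty. For this penalty, the iteration (6), (7) with exact data converges to $x^\dagger$ from each of the starts in Definition 3.2.*

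*Proof.* We may assume that $x^\dagger=0$ and $y=0$. On a ball around $0$, let $\|F'\|\le M$ and let $F'$ have Lipschitz constant $L$. Choose $v\in X$ with $Av=e$.

*Step 1: Parameters.* For large $K$ and $\|z\|\le1$, set
$$\chi_k(z)=\frac{\langle Ke+z,\,u_k\rangle}{\langle Ke+z,\,Ke+u_k\rangle}=\frac{\langle u_k,e\rangle}{K}+\frac{\langle z,u_k-\langle u_k,e\rangle e\rangle-\langle u_k,e\rangle^2}{K^2}+O(K^{-3}).$$
The remainder is uniform in $k$ and $z$. By (T.4) we can fix $K\ge12/c$ such that, with $\kappa=c/(40K^2)$,
$$|\chi_k(z)|\le2/K,\qquad \chi_k(r_k)\le\chi_k(d_k)-20\kappa. \tag{10}$$
Put
$$\beta_k=\chi_k(d_k)-10\kappa,\qquad g_k=h_k+Km_kv,\qquad \rho_k=\|h_k\|+Km_k\|v\|.$$
Note that $m_k\le M\rho_k$.

Let $\varepsilon>0$. From now on, $O(\varepsilon)$ denotes a quantity bounded by $\varepsilon$ times a constant that depends only on $c,K,L,M,\|v\|$. We take $\varepsilon$ small in terms of these constants and the radius of the ball. Subsequences of trap sequences are trap sequences, and $\rho_k\to0$. Selecting the terms recursively, we may therefore assume that
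$$\rho_k\le\varepsilon2^{-k}\min\{(1+N_k)^{-1},m_1,\dots,m_{k-1}\},\qquad N_k:=M\sum_{j<k}\frac{2^{-j}}{m_j}. \tag{11}$$
In particular, $\sum_{i>k}\rho_i\le\varepsilon m_k$.

*Step 2: The penalty.* Let $\mathbb T=\{(s,t)\mid s,t\ge0,\ s+t\le1\}$. For coefficients $\omega=(s_0,(s_k,t_k)_{k\ge1})\in[0,\infty)\times\mathbb T^{\mathbb N}$, define
$$\mathcal X(\omega)=s_0v+\sum_{k\ge1}(s_kg_k+t_kh_k),$$
$$\Phi(\omega)=\frac{s_0^2}{2}+\sum_{k\ge1}2^{-k}\Big(\frac\kappa2(s_k^2+t_k^2)-s_k-\beta_kt_k\Big),$$
and put $f(x)=\inf\{\Phi(\omega)\mid\mathcal X(\omega)=x\}$.

In the product topology, $\mathcal X$ and $\Phi$ are continuous and $\Phi$ has compact sublevel sets. Hence the infimum is attained when it is finite, and $f$ is proper and lower semicontinuous. Its domain is unbounded, and $f(0)\le0$. By (11) and the Cauchy–Schwarz inequality,
$$\|\mathcal X(\omega)-\mathcal X(\omega')\|^2\le C\Big(|s_0-s_0'|^2+\sum_k2^{-k}\big(|s_k-s_k'|^2+|t_k-t_k'|^2\big)\Big).$$
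So $f$ inherits strong convexity from $\Phi$.

We have $\nabla f^*(\xi)=\mathcal X(\omega)$, where $\omega$ minimizes $\Phi-\langle\xi,\mathcal X(\cdot)\rangle$. This minimization separates. Define the *scores*
$$S_k=1+2^k\langle\xi,g_k\rangle,\qquad T_k=\beta_k+2^k\langle\xi,h_k\rangle.$$
Then $s_0=\langle\xi,v\rangle^+$, and $(s_k,t_k)$ is the Euclidean projection of $(S_k,T_k)/\kappa$ onto $\mathbb T$. In particular,
$$\begin{aligned}
S_k\ge\kappa+T_k^+&\ \Longrightarrow\ (s_k,t_k)=(1,0),\\
T_k\ge\kappa+S_k^+&\ \Longrightarrow\ (s_k,t_k)=(0,1),\\
T_k\le0,\ S_k\le\kappa&\ \Longrightarrow\ (s_k,t_k)=(S_k^+/\kappa,0),\\
T_k\ge\kappa&\ \Longrightarrow\ s_k+t_k=1.
\end{aligned} \tag{12}$$
By (11), moreover,
$$\|\xi\|\le N_k\ \Longrightarrow\ S_k=1+O(\varepsilon),\quad T_k=\beta_k+O(\varepsilon),\quad(s_k,t_k)=(1,0). \tag{13}$$

Call $\xi$ *ready for stage $k$* if $\|\xi\|\le N_k$, $\langle\xi,v\rangle\le0$, and $S_j,T_j\le0$ for all $j<k$. The functional $\xi_0^k=-(N_k/M)A^*e$ is ready for stage $k$. Indeed, for $j<k$, (T.3) gives $S_j\le1-K<0$ and $T_j\le\beta_j-c<0$. The corresponding start satisfies
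$$\Delta(0,x_0^k)=f(0)+f^*(\xi_0^k)\le2\sum_{i\ge k}2^{-i}\longrightarrow0.$$
As data we take $y^l=m_l(d_l-r_l)$. By (T.4) and (T.1), $0<\tau\delta_l<m_l$. Exact data are included as the case $l=\infty$, with $y^\infty=0$ and $\delta_\infty=m_\infty=0$.

*Step 3: A single iteration step.* Let $x=sg_k+th_k+q$ with $(s,t)\in\mathbb T$ and $\|q\|\le\varepsilon m_k$. Then $\|x-(s+t)h_k\|\le(K\|v\|+\varepsilon)m_k$, and $\|x\|=m_jO(\varepsilon)$ for $j<k$. The Lipschitz bound therefore gives
$$F'(x)v=e+O(\varepsilon),\qquad\frac{F'(x)h_k}{m_k}=\gamma_k(s+t)+O(\varepsilon),\qquad\frac{F'(x)h_j}{m_j}=a_j+O(\varepsilon)\quad(j<k). \tag{14}$$
Put $R=F(x)-y^l$. Only two types of points will occur in stage $k$.

*Type I:* $k<l$ and $x=sg_k+\sum_{i>k}g_i$. We integrate $F'$ along the polygonal path from $x$ to $0$ that removes these summands in order. By (14), and since $\|y^l\|\le m_l$,
$$R=\Big(sm_k+\sum_{i>k}m_i\Big)(Ke+\zeta),\qquad\|\zeta\|\le3.$$
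For $s=1$ we have, more precisely, $R/m_k=Ke+d_k+O(\varepsilon)$.

*Type II:* $k=l$ and $s+t=1$, that is, $x=h_l+sKm_lv+q$. Then
$$R/m_l=r_l+sKe+O(\varepsilon).$$

At both types of points, $\|R\|>\tau\delta_l$. For Type I this is clear. For Type II it follows from (T.1), because $\|r_l+sKe\|\ge\|r_l\|$ by (T.3). Furthermore, (T.3) and $K\ge12/c$ show that $\psi=R/\|R\|$ satisfies
$$\langle\psi,e\rangle\ge c/2,\qquad\langle\psi,a_j\rangle\ge c/2\quad(j<k).$$

Consider a step (6) with step size $\lambda$ from such a point. By (14), it decreases $\langle\xi,v\rangle$ and all $S_j,T_j$ with $j<k$. With $\alpha=2^km_k\lambda\|R\|=O(\varepsilon)$, the $k$-th scores change by
$$\dot S=-\alpha\big(\langle\psi,Ke+\gamma_k(s+t)\rangle+O(\varepsilon)\big),\qquad\dot T=-\alpha\big(\langle\psi,\gamma_k(s+t)\rangle+O(\varepsilon)\big). \tag{15}$$
Both increments are $O(\varepsilon)$, and
$$\dot S\le-4\alpha,\qquad|\dot T|\le2\alpha\le|\dot S|/2. \tag{16}$$

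*Step 4: One stage.* Suppose that an iterate is ready for stage $k\le l$, and write $S,T$ for $S_k,T_k$. As long as all steps are taken from points of Type I or II, Step 3 has two consequences.

- The coefficients $s_0$ and $(s_j,t_j)$, $j<k$, remain zero.
- While $S\ge-1$, the numbers $\alpha$ add up to at most one, by (13) and (16). Hence $\|\xi\|\le N_k+M2^{-k}/m_k=N_{k+1}$, and $(s_i,t_i)=(1,0)$ for all $i>k$.

We now follow the scores. This will show, inductively, that every iterate of the stage is indeed of Type I or II.

*Waiting.* While $S\ge\kappa+T^+$, the iterate equals $\sum_{i\ge k}g_i$. By (15), $\dot T/\dot S=\chi+O(\varepsilon)$, where $\chi=\chi_k(d_k)$ if $k<l$ and $\chi=\chi_k(r_k)$ if $k=l$. At the first iterate with $S<\kappa+T^+$ we therefore have
$$S=\kappa+T^++O(\varepsilon),\qquad T=\beta_k+\chi\,(S-1)+O(\varepsilon).$$

*The case $k<l$.* Here $T\le-10\kappa+(\kappa+T^+)/2+O(\varepsilon)$. This forces $T\le-9\kappa$ and $S<\kappa$. Until $S$ becomes non-positive, $T$ rises by at most $\kappa/2+O(\varepsilon)$, see (16). So $T$ stays negative, and by (12) the iterates are of Type I. The first iterate with $S\le0$ is ready for stage $k+1$.

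*The case $k=l$.* Now (10) gives $T\ge10\kappa-(\kappa+T^+)/2+O(\varepsilon)$. This forces $T\ge6\kappa$ and $S-T<\kappa$. By (16), each step lowers $S-T$ by at least $|\dot T|$. Up to and including the first iterate with $S-T\le-\kappa$, the score $T$ thus changes by at most $2\kappa+O(\varepsilon)$. So $T\ge3\kappa$ and $S>0$ during this time, and by (12) the iterates are of Type II. At its end, $T\ge\kappa+S^+$.

This last inequality persists. Whenever it holds, $(s_l,t_l)=(0,1)$. The iterate is then of Type II with $s=0$, whatever the coefficients with index $i>l$ are. Hence $\dot T>0$ by (15) and (T.2), while $\dot S<0$ by (16).

*Step 5: Conclusion.* Let $k\le l<\infty$ and start from $\xi_0^k$. By Step 4, every iterate is of Type I or II for some stage, whether or not the individual phases end. So (5) never holds.

For $l=\infty$, the residuals in stage $i$ are at least $(K-3)m_{i+1}$. With the step sizes (7), every stage then ends after finitely many steps by (16). Hence $x_n\to0$. □

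## 5. Necessity of the cone conditions

We now show that the absence of trap sequences forces cone conditions. Let $H$ be the closure of $\mathcal R(A)$. We pass to subsequences without comment, so that the bounded sequences under consideration converge weakly and all their inner products converge. Weak limits are denoted by bars.

### 5.1. Generic solutions

**Lemma 5.1.** *There is a meagre set $E\subset U$ with the following property. If $x^\dagger\notin E$, then for every chord sequence at $x^\dagger$ there is an anchored one with the same weak limits $\bar a,\bar d,\bar u$ and the same limiting Gram matrix of $(a_k,d_k,u_k)$. Moreover, $\bar a,\bar d,\bar u\in H$.*

*Proof.* Let $(y_i)$ be dense in $Y$. Let $\pi_n(a,d,u)$ be the finite list of the inner products of $a,d,u$ with one another and with $y_1,\dots,y_n$. Take $n,\Gamma\in\mathbb N$ and a rational open ball $O$ in the target space of $\pi_n$. Let $W(n,\Gamma,O)$ consist of those $p\in U$ for which there are $h\in X$ and $m>0$ with
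$$\|h\|,\,m<1/n,\qquad[p,p+h]\subset U,\qquad\max_t\|\gamma(t)\|<\Gamma,\qquad\pi_n(a,d,u)\in O.$$
Here $\gamma,a,d,u$ are formed from $(p,h,m)$ as in Section 4. These countably many sets are open. Hence the union $E$ of their boundaries in $U$ is meagre.

Given a chord sequence at $x^\dagger\notin E$, choose $\Gamma>\sup_{k,t}\|\gamma_k(t)\|$. For each $n$, choose $O_n$ of diameter less than $1/n$ containing $\lim_k\pi_n(a_k,d_k,u_k)$. Then $p_k\in W(n,\Gamma,O_n)$ for large $k$. So $x^\dagger$ lies in the closure of this set, and hence in the set itself. The corresponding pairs $(h,m)$, one for each $n$, form the required anchored sequence.

For an anchored sequence, $a_k\in\mathcal R(A)$. Therefore $\bar a\in H$ for every chord sequence.

Subsegments, in either direction, give new chord sequences. Indeed, for $s\ne t$ in $[0,1]$, the triple $(p+sh,(t-s)h,|t-s|m)$ has the curve $\pm\gamma$, traversed from $s$ to $t$. Given $z\perp H$, we let the subsegments begin at maximum points of $|\langle z,\gamma_k(\cdot)\rangle|$. Since the initial values of the new curves have their weak limit in $H$, these maxima tend to zero. Thus $\bar d,\bar u\perp z$. □

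We shall also translate the curves. If $h$ is replaced by $h+mv$, with $p$ and $m$ unchanged, then the new curve $\tilde\gamma$ satisfies
$$\max_t\|\tilde\gamma(t)-\gamma(t)-Av\|\le L\|v\|\big(\|p-x^\dagger\|+2\|h\|+m\|v\|\big), \tag{S}$$
provided that both segments lie in a ball around $x^\dagger$ on which $F'$ has Lipschitz constant $L$.

### 5.2. Consequences of the absence of traps

**Lemma 5.2.** *Consider an anchored chord sequence, a bounded sequence $(r_k)$ in $Y$, a vector $z\in H$ and numbers $s,s'\in\mathbb R$. In $Y\oplus\mathbb R$ put*
$$\hat d_k=(d_k+z,s),\qquad\hat u_k=(u_k+z,s),\qquad\hat r_k=(r_k,s').$$
*There is a $\tau$-trap sequence if the following three conditions hold:*

(a) $\lim\|\hat r_k\|>\tau\lim\|\hat r_k-\hat d_k\|$;

(b) $\lim\langle\hat r_k,\hat u_k\rangle<\min\{0,\lim\langle\hat d_k,\hat u_k\rangle\}$;

(c) $\langle\bar r,\bar a+z\rangle\ge0$.

*Proof.* Since $A$ has infinite rank, there are orthonormal vectors $e,e_1,e_2,\ldots\in\mathcal R(A)$ orthogonal to $z,\bar a,\bar d,\bar u,\bar r$. Fix $\varepsilon>0$ with $\lim\langle\hat r_k,\hat u_k\rangle+\varepsilon^2<0$. For each $j$, choose $v_j\in X$ with $\|Av_j-z-\varepsilon e-se_j\|\le1/j$. Then choose increasing indices $k_j$ so large that the following quantities are at most $1/j$:

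- the norm of $\tilde h_j=h_{k_j}+m_{k_j}v_j$;
- the corresponding error in (S);
- the absolute inner products of $e_j$ with $a_{k_j},d_{k_j},u_{k_j},r_{k_j}$.

Consider the anchored sequence $(\tilde h_j,m_{k_j})$ together with $\tilde r_j=r_{k_j}+\varepsilon e+s'e_j$. The limiting inner products among $\tilde d_j,\tilde u_j,\tilde r_j$ equal those among $\hat d_k,\hat u_k,\hat r_k$, increased by $\varepsilon^2$. The inner products of $\tilde a_j,\tilde d_j,\tilde u_j,\tilde r_j$ with $e$ tend to $\varepsilon$. So (a) and (b) give (T.1), (T.2), (T.4) and the first two parts of (T.3), for large $j$ and some $c>0$.

By (c),
$$\lim_j\lim_k\langle\tilde r_k,\tilde a_j\rangle=\langle\bar r,\bar a+z\rangle+\varepsilon^2>0.$$
Hence the last part of (T.3) holds along a subsequence. Finally, we multiply all $m_{k_j}$ by one large constant, divide all $\tilde r_j$ by it, and decrease $c$. This gives the normalization in Definition 4.1. □

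For $\tau>1$, define
$$\nu=\sqrt{1-\tau^{-2}},\qquad\Lambda=\frac{1+\nu}{1-\nu},\qquad\eta_\tau=\big((\Lambda-1)^2+(\tau^2-1)\Lambda^4\big)^{1/2}. \tag{17}$$
Then $\eta_\tau<1$ for $\tau\le1.03$, and $\eta_\tau\sim\sqrt{10(\tau-1)}$ as $\tau\to1$. Condition (a) of Lemma 5.2 can be written as
$$\lim\big(\nu^2\|\hat r_k\|^2-2\langle\hat r_k,\hat d_k\rangle+\|\hat d_k\|^2\big)<0. \tag{18}$$

**Lemma 5.3.** *Suppose that $x^\dagger\notin E$ and that there is no $\tau$-trap sequence at $x^\dagger$. Then every chord sequence satisfies*
$$\lim\|u_k-d_k\|^2\le\eta_\tau^2\lim\|d_k-\bar d\|^2\le\eta_\tau^2\Lambda\tau\lim\langle u_k,d_k-\bar d\rangle. \tag{19}$$

*Proof.* Put $d_k'=d_k-\bar d$ and $u_k'=u_k-\bar u$, and let
$$D=\lim\|d_k'\|,\quad V=\lim\|u_k'\|,\quad P=\lim\langle d_k',u_k'\rangle,\quad N=\lim\|d_k'-u_k'\|.$$
The claims of Steps 1 and 2 involve only weak limits and limiting inner products. By Lemma 5.1, it suffices to prove them for anchored sequences.

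*Step 1: The weakly null parts.* Fix $s>0$. We claim that the limiting cosine of the angle between $\hat d_k=(d_k',s)$ and $\hat v_k=(u_k',s)$ is at least $1/\tau$.

Suppose not, and take $z=-\bar d$ in Lemma 5.2. For any fixed linear combination $\hat r_k$ of $\hat d_k$ and $\hat v_k$ we have $\bar r=0$. So (c) holds, and $\hat u_k$ may be replaced by $\hat v_k$ in (b).

If the cosine is non-positive, then $\hat r_k=\hat d_k-\varepsilon\hat v_k$ satisfies (a) and (b) for small $\varepsilon>0$. If it lies in $(0,1/\tau)$, choose $t$ such that $\hat w_k=\hat d_k-t\hat v_k$ is orthogonal to $\hat v_k$ in the limit. Then $\lim\|\hat w_k\|>\nu\lim\|\hat d_k\|$. Consequently $\hat r_k=\nu^{-2}\hat w_k-\varepsilon\hat v_k$ satisfies (18) and (b) for small $\varepsilon>0$. Both cases produce a trap sequence, which proves the claim.

Letting $s\to0$ gives $P\ge DV/\tau$. The squared sine of the angle is
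$$\frac{D^2V^2-P^2+s^2N^2}{(D^2+s^2)(V^2+s^2)}\le\nu^2.$$
Since $\inf_{s>0}(D^2+s^2)(V^2+s^2)/s^2=(D+V)^2$, we obtain $|D-V|\le N\le\nu(D+V)$. Thus
$$V\le\Lambda D,\qquad D\le\Lambda V,\qquad N\le(\Lambda-1)D,\qquad D^2\le\Lambda\tau P. \tag{20}$$

*Step 2: The weak limits, under a sign condition.* Let $e_0\in H$ be a unit vector with $\langle e_0,\bar a-\bar d\rangle\ge0$. We claim that
$$\beta:=\langle e_0,\bar d-\bar u\rangle\le\sqrt{\tau^2-1}\,D. \tag{21}$$
Otherwise $\beta>0$, and we can choose $s>0$ with $\beta^2>(\tau^2-1)(D^2+s^2)$. In Lemma 5.2 take
$$z=\beta e_0-\bar d,\qquad\hat r_k=(\nu^{-2}\beta e_0,-\varepsilon).$$
For $\varepsilon=0$, the left side of (18) equals $D^2+s^2-\beta^2/(\tau^2-1)<0$. So (a) holds for small $\varepsilon>0$. Since $\langle e_0,\bar u+z\rangle=0$, we have
$$\lim\langle\hat r_k,\hat u_k\rangle=-\varepsilon s<0<P+s^2=\lim\langle\hat d_k,\hat u_k\rangle,$$
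which is (b). Finally, $\langle e_0,\bar a+z\rangle\ge\beta$ gives (c). This contradiction proves (21).

*Step 3: Removing the sign condition.* Consider any chord sequence with $\bar d\ne\bar u$, and let $e_0=(\bar d-\bar u)/\|\bar d-\bar u\|\in H$. Let $t_k$ maximize the continuous function
$$J_k(t)=\frac1{1-t}\int_t^1\langle e_0,\gamma_k(t')\rangle\,dt',\qquad J_k(1)=\langle e_0,u_k\rangle,$$
on $[0,1]$. For large $k$ we have $J_k(0)>J_k(1)$, so $t_k<1$. The right derivative of $J_k$ at $t_k$ is non-positive, which means that $\langle e_0,\gamma_k(t_k)\rangle\ge J_k(t_k)$.

Hence the subsegments belonging to $[t_k,1]$ satisfy the sign condition of Step 2. They have the same $u_k$, and their number $\beta$ is at least $\|\bar d-\bar u\|$. By (20), their number $D$ is at most $\Lambda V$. So (21) gives, for the original sequence,
$$\|\bar d-\bar u\|\le\sqrt{\tau^2-1}\,\Lambda V\le\sqrt{\tau^2-1}\,\Lambda^2D.$$
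This bound is trivial if $\bar d=\bar u$. Now (19) follows from (20), because $\lim\|u_k-d_k\|^2=N^2+\|\bar d-\bar u\|^2$ and $P=\lim\langle u_k,d_k-\bar d\rangle$. □

### 5.3. The converse theorem

**Theorem 5.4 (Necessity).** *Let Assumption 1 hold, and let $E$ be the meagre set of Lemma 5.1. Let $x^\dagger\in U\setminus E$ and $\tau>1$. If no strongly convex penalty is $\tau$-obstructing at $x^\dagger$, then:*

1. *For every $\eta>\eta_\tau$, inequality (2) holds for all $x,z$ in a neighborhood of $x^\dagger$.*
2. *After a suitable reweighting of $Y$, the relaxed cone condition (9) holds near $x^\dagger$.*

*Proof.* By Theorem 4.2 there is no $\tau$-trap sequence, so (19) is available. We first show that, for some $C$ and all segments near $x^\dagger$,
$$\max_{0\le t\le1}\|F'(p+th)h\|\le C\|F(p+h)-F(p)\|. \tag{22}$$
Otherwise there is a chord sequence with $\max_t\|\gamma_k(t)\|=1$ and $d_k\to0$. By (19), for any chord sequence, $d_k\to0$ holds if and only if $u_k\to0$. So $u_k\to0$. For large $k$, choose $t_k<1$ with $\|\gamma_k(t_k)\|=1$. Applied to the subsegments belonging to $[t_k,1]$, the equivalence shows that the means of $\gamma_k$ over these intervals tend to zero. Applied to the reversed subsegments, it then gives $\gamma_k(t_k)\to0$, a contradiction.

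For $x,z$ near $x^\dagger$, write $d=F(z)-F(x)$ and $u=F'(z)(z-x)$. By (22), $d=0$ implies $u=0$. Also by (22), every sequence of pairs tending to $x^\dagger$ with $d\ne0$ becomes a chord sequence if we put $p=x$, $h=z-x$ and $m=\|d\|$. Since $\lim\|d_k-\bar d\|\le\lim\|d_k\|$, the first inequality of (19) proves assertion 1.

For assertion 2, let $\Pi_n$ be the orthogonal projections onto increasing finite-dimensional subspaces of $\mathcal R(A)$ whose union is dense in $H$. Put $Q_n=I-\Pi_n$ and $C_1=\eta_\tau^2\Lambda\tau$. We claim that, for some $n$ and all $x,z$ near $x^\dagger$,
$$\|u-d\|^2\le C_1\langle Q_nu,Q_nd\rangle+\tfrac12\|d\|^2. \tag{23}$$
If not, then for each $n$ there are violating pairs arbitrarily close to $x^\dagger$. Normalize such a pair to vectors $d_n,u_n$ with $\|d_n\|=1$. We can solve $Av_n=-\Pi_nd_n$ with a bound on $\|v_n\|$ that depends only on $n$. Choose the pair so close to $x^\dagger$ that its distance from $x^\dagger$, the number $m_n\|v_n\|$ and the error in (S) are at most $1/n$. The translated curves then belong to a chord sequence with
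$$\tilde d_n=Q_nd_n+o(1),\qquad\tilde u_n=u_n-\Pi_nd_n+o(1).$$
The weak limit of $\tilde d_n$ is orthogonal to $H$. By Lemma 5.1 it lies in $H$, so it is zero. Hence (19) gives $\lim\|u_n-d_n\|^2\le C_1\lim\langle Q_nu_n,Q_nd_n\rangle$. This contradicts the violation of (23).

Fix $n$ as in (23), put $\sigma=2/(2+C_1)$, and use the reweighting
$$\langle u,d\rangle_*=\sigma\langle u,d\rangle+(1-\sigma)\langle Q_nu,Q_nd\rangle.$$
Since $1-\sigma=\sigma C_1/2$ and $\|\cdot\|_*\le\|\cdot\|$, inequality (23) yields
$$\langle u,d\rangle_*=\frac\sigma2\big(\|u\|^2+\|d\|^2-\|u-d\|^2+C_1\langle Q_nu,Q_nd\rangle\big)\ge\frac\sigma4\big(\|u\|_*^2+\|d\|_*^2\big).$$
With $\theta=\sigma/2$ we obtain $\|d-\theta u\|_*^2\le(1-\theta^2)\|d\|_*^2$, which is (9). □

## 6. Sufficiency and the characterization

The next proof follows the pattern of [7, 14]. The only additional ingredient is a comparison point that accommodates the factor $\theta$. The algorithm itself does not use $\theta$.

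**Theorem 6.1 (Sufficiency).** *Let (9) hold near $x^\dagger$. For every penalty, every scheme that satisfies Assumption 2 with*
$$c_*:=c_0\mu_{\min}-\eta-\frac{1+\eta}\tau>0 \tag{24}$$
*is a local regularization method at $x^\dagger$.*

*Proof.* Let (9) and Assumption 2 hold on $B_\rho(x^\dagger)$, and let $\Delta(x^\dagger,x_0)<\varphi(\rho/2)$.

*Monotonicity and termination.* Let $x^*\in B_\rho(x^\dagger)\cap\operatorname{Dom}f$ solve (1). Suppose that $x_n\in B_\rho(x^\dagger)$ and $\|b_n\|>\tau\delta$. The point $z=x_n+\theta(x^*-x_n)$ belongs to $\operatorname{Dom}f$, and (9) gives
$$\|b_n-A_n(z-x_n)\|\le\eta\|y-F(x_n)\|+\delta\le\Big(\eta+\frac{1+\eta}\tau\Big)\|b_n\|.$$
For $k\le k_n$, the function $G=\Delta(\cdot,x_{n,k})-\Delta(\cdot,x_n)$ is affine on $\operatorname{Dom}f$, and $G(x_n)\ge0$. Summing (B.1) gives $G(z)\le-c_*\|b_n\|\sum_{i<k}\|w_{n,i}\|$. Since $\theta G(x^*)\le G(z)\le0$, it follows that
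$$c_*\|b_n\|\sum_{i<k}\|w_{n,i}\|\le\Delta(x^*,x_n)-\Delta(x^*,x_{n,k}). \tag{25}$$
Take $x^*=x^\dagger$. By (3) and induction, all iterates stay in $B_{\rho/2}(x^\dagger)$. By (B.2), every inner iteration ends, and
$$c_*\sum_{n<n_\delta}\|b_n\|\,\ell(\mu_{\min}\|b_n\|)\le\Delta(x^\dagger,x_0). \tag{26}$$
Thus $n_\delta<\infty$ for $\delta>0$.

*A Cauchy estimate.* By (9), with $C=(1+\eta)/\theta$,
$$\|F'(z)(x-z)\|\le C\|F(x)-F(z)\|\qquad\text{on }B_\rho(x^\dagger). \tag{27}$$
Let $m\le l\le n_\delta$, and assume that $\|b_l\|\le2\|b_n\|$ for all $n<l$. Then (27) gives $\|A_n(x_l-x^\dagger)\|\le5C\|b_n\|$ for $n<l$. By (4) and (25),
$$\Delta(x_l,x_m)\le(1+5C/c_*)\big(\Delta(x^\dagger,x_m)-\Delta(x^\dagger,x_l)\big). \tag{28}$$

*Regularization.* Let $\delta_j\to0$. If $n_{\delta_j}$ is constant along a subsequence, then (B.3) gives a convergent subsequence of final iterates, and its limit solves (1).

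Otherwise $n_{\delta_j}\to\infty$. By (B.3) and a diagonal argument, we may assume that $\xi_n^{\delta_j}\to\xi_n^0$ and $x_n^{\delta_j}\to x_n^0=\nabla f^*(\xi_n^0)$ for all $n$. The Bregman distances in (25) and (28) converge as well, because $f^*$ is continuous and $f(x_n)=\langle\xi_n,x_n\rangle-f^*(\xi_n)$.

We claim that there is a solution $x^*\in B_\rho(x^\dagger)$ with $\inf_m\Delta(x^*,x_m^0)=0$. This is clear if some $x_n^0$ solves (1). If none does, the residual norms of the $x_n^0$ are positive, and they tend to zero by (26). So there are infinitely many indices $l$ at which they attain a running minimum. For these $l$, inequality (28) passes to the limit. The sequence $\Delta(x^\dagger,x_m^0)$ is non-increasing, so by (3) these $x_l^0$ form a Cauchy sequence. Its limit $x^*$ solves (1). Lower semicontinuity in (28) gives $\Delta(x^*,x_m^0)\to0$, as claimed.

By (25), $\limsup_j\Delta(x^*,x^{\delta_j}_{n_{\delta_j}})\le\Delta(x^*,x_m^0)$ for every $m$. Hence the final iterates converge to $x^*$. □

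**Remark 6.2.** The cone condition entered the proof only through (25) and (27), and termination needed only (25) with $x^*=x^\dagger$. For the iteration (6), (7), inequality (8) gives (25) with $c_*=c'+c_0-1$ whenever
$$\langle b_n,A_n(x^*-x_n)\rangle\ge c'\|b_n\|^2 \tag{29}$$
for all $n<n_\delta$, where $c'>0$ and $c_0>1-c'$.

**Theorem 6.3 (Characterization).** *Let Assumption 1 hold, and let $x^\dagger\in U\setminus E$. The following are equivalent.*

(i) *There is no $\tau>1$ for which some strongly convex penalty is $\tau$-obstructing at $x^\dagger$.*

(ii) *For every $\eta>0$, the TCC (2) holds in a neighborhood of $x^\dagger$.*

(iii) *For every penalty and every $\tau>1$, every scheme satisfying Assumption 2 with $c_0\mu_{\min}>1/\tau$ is a local regularization method at $x^\dagger$.*

*The following are also equivalent.*

(i′) *For some reweighting of $Y$ and some $\tau>1$, no strongly convex penalty is $\tau$-obstructing at $x^\dagger$.*

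(ii′) *For some reweighting of $Y$, the relaxed cone condition (9) holds near $x^\dagger$.*

(iii′) *There are a reweighting of $Y$ and $\eta\in[0,1)$ such that, for every penalty, every scheme satisfying Assumption 2 and (24) is a local regularization method at $x^\dagger$.*

*Proof.* Theorem 5.4 gives (i)⇒(ii), since $\eta_\tau\to0$ as $\tau\to1$.

The conclusion of Lemma 5.1 remains true after any reweighting, with the same set $E$. Indeed, the new limiting Gram matrix is determined by the old one and the weak limits. So Theorem 5.4 applies in every reweighted space. Two successive reweightings form a reweighting, and (i′)⇒(ii′) follows.

Theorem 6.1 gives (ii)⇒(iii) and (ii′)⇒(iii′).

Finally, the iteration (6), (7) satisfies Assumption 2 with $c_0\mu_{\min}$ as close to one as we wish. Therefore (iii) implies (i), and (iii′) implies (i′) with any $\tau>(1+\eta)/(1-\eta)$. □

## 7. Two examples

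In both examples $X=Y=U=\ell^2$, with unit vectors $e_k$. The derivatives are compact, and Assumption 1 holds.

### 7.1. The dependence on τ

Let $K>1$, and let $g\colon\mathbb R\to\mathbb R$ be smooth with $g(0)=0$. Assume that $g'$ is $1$-periodic, takes values in $[1,K]$ and attains the value $K$. Its mean $g(1)$ can be arbitrarily close to one. Define
$$F(x)=\big(k^{-2}g(k\langle x,e_k\rangle)\big)_{k\ge1}.$$
This operator is injective. Each component of $d=F(x)-F(z)$ equals the corresponding component of $u=F'(z)(x-z)$ times a factor in $[1/K,K]$. So (27) holds, and $\langle Ku-d,d-u/K\rangle\ge0$. The latter inequality gives
$$\langle u,d\rangle\ge\tau_0^{-1}\|u\|\|d\|,\qquad\tau_0=(K+K^{-1})/2.$$

Let $\tau>\tau_0$, and take $x=x^\dagger$ and $z=x_n$ with $n<n_\delta$. The angle between $b_n$ and $u$ is at most $\arcsin(1/\tau)+\arccos(1/\tau_0)<\pi/2$. Moreover, $\|u\|\ge(1-1/\tau)\|b_n\|/K$. Hence (29) holds. By Remark 6.2, the iteration (6), (7) with $c_0$ close to one is a local regularization method for every penalty and at every solution.

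On the other hand, every ball contains a pair $z$ and $x=z+e_k/k$ with $g'(k\langle z,e_k\rangle)=K$. For this pair $u=(K/g(1))\,d$. So on no ball, and in no norm on $Y$, does (2) hold with $\eta<K/g(1)-1$.

Any $K<\tau+\sqrt{\tau^2-1}$ is allowed. Therefore $\eta_\tau$ in Theorem 5.4 cannot be replaced by a number below
$$\tau-1+\sqrt{\tau^2-1}\sim\sqrt{2(\tau-1)}.$$
Thus $\eta_\tau$ is optimal up to an asymptotic factor $\sqrt5$ as $\tau\to1$. For $\tau>5/4$, the TCC with $\eta<1$ does not follow at all. This is why the factor $\theta$ is needed in (ii′).

### 7.2. The exceptional set

Let $Be_k=e_k/k$ and $F(x)=(1+\|x\|^2)Bx$. For $z\ne0$ and $t>0$ we have, as $k\to\infty$,
$$F'(z)(te_k)\to0,\qquad F(z+te_k)-F(z)\to t^2Bz\ne0.$$
So (9) fails on every ball and in every equivalent norm. By Theorem 5.4, for every $x^\dagger$ outside a meagre set and every $\tau>1$, there is a strongly convex $\tau$-obstructing penalty.

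At $x^\dagger=0$, however,
$$F'(x)(x^\dagger-x)=\frac{1+3\|x\|^2}{1+\|x\|^2}\,\big(F(x^\dagger)-F(x)\big).$$
Hence (29) holds with $c'=1-1/\tau$. By Remark 6.2, no penalty is $\tau$-obstructing at $0$, for any $\tau>1$. So the exceptional set cannot be omitted from Theorem 5.4.
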